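# Facet-Defining Pathbin Inequalities for the Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pathbin inequalities carry the comb inequalities of the TSP over to capacitated vehicle routing. Blasum and Hochstättler gave a sufficient condition for a special case, the combs with large teeth, to define facets of the graphical vehicle routing polyhedron. We give a necessary and sufficient condition for arbitrary demands. It covers every pathbin inequality with at least two teeth or spots, except those having two or more spots and no handle node outside the teeth and spots. The number of vehicles may be free or fixed within an explicit range. For inequalities without spots we show that the same condition, with room for two more customers on one vehicle, yields facets of the vehicle routing polytope itself.

## 1 Introduction

Every comb inequality defines a facet of the polytope of the Traveling Salesman Problem (TSP) [GP79]. In the capacitated vehicle routing problem (CVRP) the strength of a comb depends on the demands, and so does the dimension of the polytope. Facets are therefore usually studied in the graphical relaxation (GVRP), in which tours may be arbitrary closed walks.

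Capacitated combs go back to Laporte and Nobert [LN84]. Araque [Ara90] obtained facets from combs with large teeth for unit demands, and Cornuéjols and Harche [CH93] proved facet results for combs with general demands. The pathbin inequalities, whose right hand side is given by a bin packing problem, are due to Augerat [Aug95]; see also [NR02]. For the content of [Ara90] and [Aug95] we rely on the account in [BH02]. Related inequalities are used in the Branch and Cut code of [LLE04]. Separation, which we do not treat, is NP-hard already for the combs of the TSP [FD26].

The closest earlier result is Theorem 4.4 of Blasum and Hochstättler [BH02]. It gives a sufficient condition for a pathbin inequality to define a facet of the GVRP under four restrictions:

- there are no spots;
- no two teeth fit into one vehicle;
- the part of the handle outside the teeth is nonempty and has demand zero;
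- the number of vehicles is free.

They expect a more general result to hold when some pairs of teeth do fit together. We know of no earlier necessary and sufficient condition for general demands.

In Section 3 we prove such a condition (Theorem 3.6). It allows spots, teeth of any demand up to the capacity, and any demand in the handle. We assume that there are at least two teeth or spots, and that there is at most one spot if the teeth and spots cover the handle. The number of vehicles is free or lies in the range (2) below.

In Section 4 we turn to the matching inequalities of [BH02]. We show that they can define facets of the GVRP only if the graph of pairs of teeth that fit together consists of an odd clique and isolated nodes. When the handle has no demand outside the teeth, we state the facet condition explicitly in terms of the demands. This gives the extension expected in [BH02] together with its converse. The explicit condition can be tested in pseudo-polynomial time, and testing it is NP-complete.

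In Section 5 we consider the CVRP polytope, for inequalities without spots and the same numbers of vehicles. If any two customers fit into one vehicle, our condition remains necessary. It is sufficient when it holds with a margin of twice the largest demand.

## 2 Basic Definitions

An instance consists of a complete graph $G=(V,E)$ on a set $V_0$ of customers and a depot $v_0$, a capacity $C\in\mathbb N_+$, and integer demands $0\le d_v\le C$. We write $\gamma(S)$ for the edges inside $S$, $\delta(S)$ for the edges leaving $S$, and $(S:T)$ for the edges between $S$ and $T$. Expressions such as $d(S)$ and $x(F)$ denote sums. The least number of bins of size $C$ that hold the customers of $S$ is $r(S)$.

A *tour* is a closed walk starting and ending at $v_0$. A *solution* is a family of tours together with a choice, for every customer, of one visit at which it is *served*. Each tour must serve at least one customer and a demand of at most $C$. A solution is *simple* if every customer is visited exactly once and no tour returns to the depot before its end. The vector $x$ of a solution counts how often each edge is traversed.

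We denote by $GVRP_k$ the convex hull of the solutions with $k$ tours, and by $CVRP_k$ that of the simple ones. We write $k=*$ if the number of tours is free. Since any edge can be traversed two more times, $GVRP_k$ has dimension $|E|$ unless it is empty.

A *passage* through $S\subseteq V_0$ is a maximal subwalk of a tour inside $S$. Thus $x(\delta(S))$ is twice the number of passages through $S$.

## 3 Pathbin Inequalities

### 3.1 Formulation

We use the definition in [BH02]. Let $H\subseteq V_0$ be the *handle*, and let $T_1,\dots,T_m\subseteq V_0$ be nonempty disjoint sets of demand at most $C$, where $m=s+t\ge2$. The *teeth* $T_1,\dots,T_s$ meet both $H$ and its complement. The other $t$ sets, the *spots*, are contained in $H$. Put

$$B_i:=T_i\setminus H,\qquad D_i:=T_i\cap H,\qquad Z:=H\setminus\bigcup_iT_i,$$

$$U:=H\cup\bigcup_iT_i,\qquad A:=V\setminus U,\qquad O:=A\setminus\{v_0\}.$$

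The nonempty sets among $A,B_i,D_i,Z$ partition $V$. We call them *classes*.

A *packing* puts the teeth, the spots and the single nodes of $Z$ into bins of size $C$, with at most two teeth per bin. Let $r'$ be the least number of bins in a packing. The *pathbin inequality* is

$$ax:=x(\delta(H))+\sum_{i=1}^m x(\delta(T_i))\ \ge\ 2r'+2m. \tag{1}$$

The coefficients $a_{uv}$ satisfy the triangle inequality. A solution attaining equality in (1) is *tight*.

We call $k$ *admissible* if $k=*$ or

$$r(O)+2\ \le\ k-r'\ \le\ |O|-3. \tag{2}$$

A set $S$ can be served by any number of simple tours between $r(S)$ and $|S|$. So an admissible $k$ has the following *completion property*. Suppose that between $r'-2$ and $r'$ tours serve $U$ and at most one customer of $O$. Then simple tours inside $A$ complete them to a solution with $k$ tours. The added tours contribute nothing to $ax$.

### 3.2 Plans and links

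Packings do not account for tight solutions that pass through a tooth or spot twice. We therefore allow these sets to be cut.

A *plan* partitions each $T_i$ into $n_i\ge1$ nonempty *pieces*, regards each node of $Z$ as a piece, and groups all pieces into *loads* of demand at most $C$. We say that $T_i$ is *cut* if $n_i\ge2$, and *whole* otherwise. A piece is *inner* if it lies in $H$, *outer* if it is disjoint from $H$, and *crossing* otherwise. For a load $L$ with $c(L)$ crossing pieces let

$$h(L):=\begin{cases}0&\text{if no piece of $L$ meets $H$,}\\ \max\{1,\lceil c(L)/2\rceil\}&\text{otherwise.}\end{cases}$$

The *cost* of the plan is $\sum_i(n_i-1)+\sum_Lh(L)$. A plan of least cost is *optimal*.

We use two operations on plans.

- To *restore* a cut set $T_i$, delete its pieces from their loads and make $T_i$ a load of its own.
- To *split off* a pair from a load with $c(L)\ge3$, move two of its crossing pieces, and possibly some inner pieces, to a new load.

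**Lemma 3.1.** *The least cost of a plan is $r'$, and both operations preserve optimality. An optimal plan has at most $r'$ loads and satisfies $n_i\le2$ for all $i$. Restoring a set in an optimal plan does not lower $h$ on any load and does not decrease the number of loads.*

*Proof.* Splitting off leaves the cost unchanged. Deleting pieces cannot raise $h$, so restoring $T_i$ changes the cost by at most $1-(n_i-1)\le0$. The two operations turn every plan into a packing, and the cost of a packing is its number of bins. Hence the least cost is $r'$. In an optimal plan restoring cannot lower the cost, so every cut set has two pieces and no value of $h$ drops.

Suppose an optimal plan cuts $\ell$ sets. At most $r'-\ell$ of its loads have $h\ge1$. Every other load contains an outer piece. Only cut teeth have outer pieces, and each has at most one because $D_i\ne\emptyset$. This gives at most $r'$ loads. Restoring $T_i$ creates one load and can empty only a load consisting of the outer piece of $T_i$. □

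A solution induces a plan. The customers served during one passage through $T_i$, if there are any, form a piece. The pieces served by one tour form a load.

**Lemma 3.2.** *Inequality (1) holds for every solution. In a tight solution the induced plan is optimal, every passage through a set $T_i$ serves a piece, and every tour makes exactly $h(L)$ passages through $H$, where $L$ is its possibly empty load.*

*Proof.* We have $x(\delta(T_i))\ge2n_i$. A tour traverses $\delta(H)$ within each passage that serves a crossing piece, and it enters $H$ if one of its pieces meets $H$. As the number of traversals is even, it is at least $2h(L)$. Thus $ax$ is at least $2m$ plus twice the cost of the plan. The claims follow from Lemma 3.1. □

Call an optimal plan *proper* if it has at least $r'-2$ loads. Restoring preserves this property. An optimal plan with at most two cut sets and with $c(L)\le2$ for all loads is proper.

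For admissible $k$, every proper plan has a *realization* as a tight simple solution with $k$ tours. Serve each load by one tour, in this order: the outer pieces, one crossing piece, the inner pieces, the other crossing pieces. Traverse the crossing pieces alternately into and out of $H$, using $\delta(H)$ once in each. Then apply the completion property. We obtain $x(\delta(H))=2\sum_Lh(L)$ and $x(\delta(T_i))\le2n_i$. By validity of (1) the solution is tight and $x(\delta(T_i))=2n_i$.

The next definition describes when a tight solution can use an edge of $(B_i:D_j)$.

**Definition 3.3.** Let $T_i$ be a tooth and $j\ne i$. Pieces $P\subseteq T_i$ and $Q\subseteq T_j$ in the same load $L$ of an optimal plan form a *link from $T_i$ to $T_j$* if one of the following holds.

- (L1) $P$ is outer, $Q$ is inner, and $c(L)\le1$.
- (L2) $P$ is outer, and $Q$ is the only piece of $L$ that meets $H$.
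- (L3) $P$ is not inner, $Q$ is not outer, and $c(L)\ge3$ is odd.

The link is *normal* if no set other than $T_i,T_j$ is cut, every other load has at most two crossing pieces, and in case (L3) we have $P=T_i$ and $c(L)=3$.

In case (L3) all crossing pieces of $L$ are whole teeth, since otherwise restoring would lower $h(L)$.

**Lemma 3.4.** *Let $T_i$ be a tooth and $j\neq i$.*

1. *If a tight solution uses an edge of $(B_i:D_j)$, its plan has a link from $T_i$ to $T_j$.*
2. *Every link can be made normal without increasing the demand of its load. The plan of a normal link is proper.*
3. *For admissible $k$, the plan of a normal link from $T_i$ to $T_j$ is induced by a tight simple solution with $k$ tours, in which the tour of $L$ serves only $L$ and uses an edge of $(B_i:D_j)$. Moreover, $D_i$ is visited consecutively and $O$ is served by separate tours.*
4. *If there is a link from $T_i$ to $T_j$, then $T_i$ is cut in some proper plan.*

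*Proof.* 1. Let a tour with load $L$ go from $u\in B_i$ to $v\in D_j$. By Lemma 3.2, the passage through $T_i$ ending at $u$ serves a piece $P$, and the passage through $T_j$ starting at $v$ serves a piece $Q$. The tour traverses $\delta(H)$ exactly $2h(L)$ times, including once on $uv$ and at least once for each crossing piece.

Suppose $h(L)=1$. Then $c(L)\le1$, and the only passage through $H$ starts at $v$. So $P$ is outer. If the passage serving $Q$ stays in $H$, we have (L1). Otherwise it contains the entire passage through $H$. Then no other piece of $L$ meets $H$, and $Q$ does because $h(L)=1$. This is (L2).

Suppose $h(L)\ge2$. Then $c(L)\ge3$ and $2\lceil c(L)/2\rceil\ge c(L)+1$. So $c(L)$ is odd and there is no traversal of $\delta(H)$ beyond those counted. An inner $P$ or an outer $Q$ would require one. Hence (L3) holds.

2. Restore all cut sets other than $T_i,T_j$. This preserves (L1) and (L2). It also preserves (L3), where $L$ loses no crossing piece. Split off pairs from the other loads as long as possible. In case (L3), split off pairs from $L$, keeping $P$ and $Q$, until $c(L)=3$. If $P$ is crossing, then $P=T_i$. If $P$ is outer, split off two crossing pieces other than $Q$ together with all inner pieces other than $Q$. This leaves (L1) or (L2).

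In cases (L1) and (L2) the plan is proper by the observation above. In case (L3) at most one set is cut, $h(L)=2$, and all other loads have $h\le1$. Again there are at least $r'-2$ loads.

3. In cases (L1) and (L2), serve $L$ in this order: the outer pieces ending with $P$, the inner pieces, and the crossing piece, if any, from inside to outside. If $Q$ is inner, put it first among the inner pieces.

In case (L3), let $R$ be a crossing piece of $L$ other than $P,Q$. Serve the outer pieces, then $R$ from outside to inside, then the inner pieces other than $Q$, and then $D_i$, $B_i$, $Q\cap H$, $Q\setminus H$. If $Q$ is inner, finish with the third crossing piece from inside to outside.

In each case the tour makes $h(L)$ passages through $H$. Realize the rest of the plan as before. Since $P$ is outer or equal to $T_i$, the set $D_i$ lies in one piece and is visited consecutively.

4. Take a normal link. If $T_i$ is whole, then $c(L)=3$. Cut $T_i$ into $B_i$ and $D_i$ and leave both in $L$. This lowers $h(L)$ by one, so the cost and the number of loads are unchanged. □

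### 3.3 The facet result

**Condition 3.5.**

- (a) *For every tooth $T_i$ and every $j\in\{1,\dots,m\}\setminus\{i\}$, some optimal plan has a link from $T_i$ to $T_j$.*
- (b) *Any two spots have pieces in a common load of some optimal plan.*
- (c) *Every spot is cut in some optimal plan.*

In each part it suffices to consider plans that cut at most the one or two sets named, since the others can be restored. Without spots only (a) remains.

**Theorem 3.6.** *Let $m\ge2$, let $Z\ne\emptyset$ or $t\le1$, and let $k$ be admissible. Then (1) defines a facet of $GVRP_k$ if and only if Condition 3.5 holds. The condition is necessary also without the assumptions on $Z$, $t$ and $k$.*

*Proof.* If (a) fails, no tight solution uses the corresponding edges $(B_i:D_j)$, by Lemma 3.4. If (b) fails, no tight solution uses an edge between the two spots, by Lemma 3.2. If (c) fails for $T_j$, all tight solutions satisfy $x(\delta(T_j))=2$. In each case the face satisfies an equation whose left hand side is not a multiple of $ax$. So it is not a facet.

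Now assume the condition, and let $f$ be a linear function that is constant on the tight solutions with $k$ tours. Such solutions exist, so it suffices to show that $f$ is a multiple of $a$. We first collect edges that occur in tight solutions. Detours then show that $f$ is a combination of the cuts in (1), and restoring shows that all cuts have the same weight. The treatment of the classes follows [CH93, BH02]. Detours along tight triangles are a standard tool for graphical relaxations [CFN85, NR93].

Call an edge *used* if it occurs in a tight solution with $k$ tours. The plans in (b) and (c) can be made proper by restoring the other sets and splitting off pairs. Together with Lemma 3.4, this shows that every $T_i$ is cut in some proper plan. After restoring, $T_i$ is a load of its own, so an edge of $(A:D_i)$ is used. By (a), an edge of $(B_i:D_j)$ is used for every tooth $T_i$ and every $j\ne i$. By (b), an edge between any two spots is used, because the inner pieces of a load can be served in any order.

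Traversing an edge $e$ inside a class two more times preserves tightness, so $f_e=0$. If $uv$ is used and $a_{up}+a_{pv}=a_{uv}$, we may replace $uv$ by the detour through $p$ without changing any service. Hence $up$ and $pv$ are used, and

$$f_{uv}=f_{up}+f_{pv}.$$

In particular, if one edge between classes $X$ and $Y$ is used, then all are, and they have a common coefficient $f(X,Y)$.

Put $\varepsilon_j:=f(A,D_j)$. Let $T_i$ be a tooth. The detour from $A$ to $D_i$ through $B_i$ shows that $\alpha_i:=f(A,B_i)$ and $\beta_i:=f(B_i,D_i)$ are defined and that $\varepsilon_i=\alpha_i+\beta_i$. For $j\ne i$, the detours from $B_i$ to $D_j$ through $A$ and through $D_i$ give

$$f(B_i,D_j)=\alpha_i+\varepsilon_j,\qquad f(D_i,D_j)=\varepsilon_i+\varepsilon_j-2\beta_i. \tag{3}$$

If $T_j$ is a tooth, the detour through $B_j$ shows that $(B_i:B_j)$ is used. A further detour through $A$ gives $f(B_i,B_j)=\alpha_i+\alpha_j$.

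Suppose $Z=\emptyset$. Then $t\le1$, so $s\ge1$ and every pair of sets includes a tooth. Exchanging two teeth in (3) shows that all $\beta_i$ have a common value $\lambda$.

Suppose $Z\ne\emptyset$. The detour from $A$ to $D_j$ through $Z$ gives $f(Z,D_j)=\varepsilon_j-\lambda$, where $\lambda:=f(A,Z)$. The detour from $B_i$ to $D_j$ through $Z$ shows that $(B_i:Z)$ is used. Its own detours through $A$ and through $D_i$ give

$$f(B_i,Z)=\alpha_i+\lambda=\beta_i+\varepsilon_i-\lambda,$$

so $\beta_i=\lambda$. For two spots, the detour through $Z$ gives $f(D_i,D_j)=\varepsilon_i+\varepsilon_j-2\lambda$.

In both cases all coefficients are now determined. With $\mu_i:=\varepsilon_i-\lambda$ they say that

$$fx=\lambda\,x(\delta(H))+\sum_{i=1}^m\mu_i\,x(\delta(T_i)).$$

On the realization of a proper plan, $f-\lambda a$ therefore has the value $2\sum_i(\mu_i-\lambda)n_i$, and this value is the same for all proper plans. Take one in which $T_i$ is cut and restore $T_i$. Among the numbers $n_1,\dots,n_m$ only $n_i$ changes, so $\mu_i=\lambda$. Thus $f=\lambda a$. □

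**Remark 3.7.** The assumption that $Z\ne\emptyset$ or $t\le1$ cannot be dropped. Let $C=3$ and $s=0$, and let $H$ consist of three spots with two unit demand customers each. Then $r'=3$. An optimal plan either has three whole spots as its loads, or cuts one spot and adds one of its customers to each of the others. Condition 3.5 holds. But by Lemma 3.2 every tight solution satisfies $x(\delta(T_1\cup T_2))=4$.

## 4 Combs with Small and Large Teeth

From now on $t=0$ and $s\ge2$. Put $w_i:=d(T_i)$ and assume $w_1\le\dots\le w_s$. As in [BH02], let $F_a$ be the graph on the teeth in which $T_i$ and $T_j$ are adjacent if $w_i+w_j\le C$. Let $\nu$ be its matching number. The *matching inequality* of [BH02] is

$$x(\delta(H))+\sum_{i=1}^sx(\delta(T_i))\ \ge\ 4s-2\nu. \tag{4}$$

We have $r'\ge s-\nu$. If this inequality is strict, no solution attains equality in (4). Otherwise (4) is the same as (1). The latter is the case whenever $d(Z)=0$.

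Following Araque's terminology, a tooth is *large* if it is isolated in $F_a$. The other teeth are *small*. They are $T_1,\dots,T_q$ for some $q\ne1$, and $T_1$ is adjacent to all other small teeth.

### 4.1 The small teeth

Assume $r'=s-\nu$. In an optimal packing every bin then contains a tooth, and the bins with two teeth form a maximum matching of $F_a$. Call a tooth *single* if its bin contains no other tooth. No two single teeth are adjacent.

We need the following observation.

> $(*)$ Let $(P,Q)\ne(T_i,T_j)$ be a normal link from $T_i$ to $T_j$. Restore the cut teeth and, in case (L3), split off the two teeth other than $T_i$. The result is an optimal packing in which $T_i$ and $T_j$ are both single.

Indeed, a cut tooth receives its own bin. If $T_i$ is whole, we are in case (L3), and splitting off makes it single. If $T_j$ is whole, then $P\ne T_i$, so we are in case (L2) and its load contains no other whole tooth.

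**Theorem 4.1.** *Let $Z$ and $k$ be arbitrary. If (4) defines a facet of $GVRP_k$, then*

$$q=0,\qquad\text{or}\qquad q\ge3\text{ is odd and }\ w_1+w_{q-1}+w_q\le C. \tag{5}$$

*In particular, the small teeth form a clique of $F_a$.*

*Proof.* We have $r'=s-\nu$, and Condition 3.5 holds. Let $q>0$. By Lemma 3.4, $T_1$ is cut in some optimal plan, and hence single in some optimal packing. As it is adjacent to all other small teeth, these are all matched. So $q$ is odd, and every optimal packing has exactly one single small tooth.

Take a normal link from $T_{q-1}$ to $T_q$. By $(*)$ both teeth are whole. Hence the link is of type (L3), and its load contains a third whole tooth. That tooth has demand at least $w_1$. □

### 4.2 An explicit condition

**Condition 4.2.** *For every ordered pair of distinct teeth $T_i,T_j$ that are not both small, (I) or (II) holds.*

(I) *There are sets $X\subseteq B_i$, $N$ and $N'$ with*

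$$d(N)+d(X)\le C,\qquad d(N')+d(T_i\setminus X)\le C,$$

*such that*

- *$N=T_j$, or $N=D_j\cup T_g$;*
- *$N'=T_l$, or $X=B_i$ and $N'=T_p\cup T_{p'}$ for small teeth $T_p,T_{p'}$;*
- *the indices that occur are distinct, and at most one of the teeth $T_i,T_j,T_g,T_l$ that occur is small.*

(II) *$T_i$ is small, and $d(D_j)+w_i+w_p+w_{p'}\le C$ for two further small teeth $T_p,T_{p'}$.*

**Theorem 4.3.** *Let $d(Z)=0$, where $Z$ may be empty, and let $k$ be admissible. Then (4) defines a facet of $GVRP_k$ if and only if (5) and Condition 4.2 hold.*

*Proof.* By Theorem 4.1 we may assume (5). By Theorem 3.6 we have to decide when all links exist.

Let $T_i,T_j$ be small. By (5) there is a third small tooth $T_l$ with $w_i+w_j+w_l\le C$. Since the small teeth form an odd clique, some optimal packing has $T_i$ single and $T_j,T_l$ in one bin. Merging the two bins gives a link of type (L3). It remains to show that, for the other pairs, a link exists exactly when (I) or (II) holds.

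Assume (I). Choose an optimal packing in which those of $T_i,T_j,T_g,T_l$ that occur are single, and in which $N'\cup Z$ forms a bin. We have $X\ne\emptyset$, since otherwise $N'=T_l$ and $T_i,T_l$ would both be small. Cut $T_i$ into $X$ and $T_i\setminus X$, dissolve its bin, and add $T_i\setminus X$ to the bin of $N'$. That load keeps $h=1$.

If $N=T_j$, add $X$ to the bin of $T_j$. Otherwise also cut $T_j$, leave $B_j$ as a load with $h=0$, and add $D_j$ and $X$ to the bin of $T_g$. Each cut is paid for by one unit of $\sum_Lh(L)$, so the plan is optimal. It has a link of type (L2) or (L1), respectively.

Assume (II). Choose an optimal packing in which $T_i,T_j$ are single and $T_p\cup T_{p'}\cup Z$ forms a bin. Merge $T_i$ into this bin, cut $T_j$, and move $D_j$ there as well. The cost is unchanged, and $(T_i,D_j)$ is a link of type (L3).

Conversely, let $(P,Q)$ be a normal link with load $L$. As $T_i,T_j$ are not adjacent, $(*)$ applies. Below, "single" refers to the resulting packing, in which at most one single tooth is small. Every load that meets $H$ still does so after restoring, by Lemma 3.1. It therefore contains a whole tooth.

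Consider first (L1) and (L2), and put $X:=P$. In case (L2) the whole tooth in $L$ is $Q=T_j$. In case (L1) both $T_i$ and $T_j$ are cut, and $L$ contains exactly one whole tooth $T_g$, which is single.

Let $M$ be the load containing $T_i\setminus X$. Then $M\ne L$. For (L2) this holds by definition, and for (L1) it follows from $w_i+w_g>C$. Let $N'$ be the union of the whole teeth in $M$. It is one single tooth or two small teeth. In the latter case $c(M)\le2$ forces $X=B_i$. So $N'$ is as required in (I).

In case (L2) take $N=T_j$. In case (L1) with $Q=D_j$ take $N=D_j\cup T_g$. In case (L1) with $Q\ne D_j$, the piece $T_j\setminus Q$ is crossing. It lies in a load $M'\ne L$ with exactly one whole tooth $T_{g'}$, which is single. Adding the demands of $L$ and $M'$ gives

$$w_j+d(X)+w_g+w_{g'}\le2C.$$

Since $w_g+w_{g'}>C$, we can again take $N=T_j$. In all three cases (I) holds.

Finally consider (L3). Here $L$ contains three whole teeth $T_i,T_p,T_{p'}$, which are small. So $T_j$ is large and $Q\subseteq D_j$. If $Q\ne D_j$, the crossing piece $T_j\setminus Q$ lies in another load together with a single tooth $T_g$. This tooth is large because $T_i$ is small and single. The two loads give $w_i+w_j+w_p+w_g\le2C$, although $w_i+w_j>C$ and $w_p+w_g>C$. Hence $Q=D_j$, and (II) holds. □

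For large teeth only, the theorem reads as follows.

**Corollary 4.4.** *Let $F_a$ have no edges, let $d(Z)=0$, and let $k$ be admissible. Then $ax\ge4s$ defines a facet of $GVRP_k$ if and only if for all $i\ne j$ there are $l\notin\{i,j\}$ and $X\subseteq B_i$ such that $w_l+d(T_i\setminus X)\le C$ and*

$$w_j+d(X)\le C\qquad\text{or}\qquad w_g+d(D_j)+d(X)\le C\ \text{ for some }g\notin\{i,j,l\}.$$

The condition in [BH02] is the first alternative with strict inequalities.

The second alternative cannot be omitted. Let $C=9$ and $s=4$. For $i\le3$, let $D_i$ and $B_i$ be single customers of demands $3$ and $2$. Let $D_4$ be one customer of demand $1$, and let $B_4$ consist of two customers of demands $3$ and $4$. The first alternative holds for all pairs $(i,j)$ with $j\ne4$. For $j=4$ only the second holds.

**Corollary 4.5.** *For $d(Z)=0$ and $k=*$, one can decide in time polynomial in $|V|$ and $C$ whether (4) defines a facet of $GVRP_*$. With numbers encoded in binary the problem is NP-complete, even for three large teeth and $Z=\emptyset$.*

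*Proof.* There are polynomially many choices of indices in Condition 4.2, and the subset sums of each $B_i$ can be computed by dynamic programming. The indices and the sets $X$ form a certificate, so the problem is in NP.

For hardness we use the NP-complete problem PARTITION [GJ79]: given positive integers $z_1,\dots,z_n$ with even sum $W$, decide whether some of them sum to $W/2$. Take three identical teeth. Let $D_i$ be one customer of demand $1$, let $B_i$ have demands $1,2z_1,\dots,2z_n$, and put $C=3W+3$. Then $w_i=2W+2$, so the teeth are large. As $s=3$, Corollary 4.4 asks for $X\subseteq B_i$ with $d(X)=W+1$. This number is odd, so $X$ exists exactly when the PARTITION instance is solvable. □

## 5 Facets of the CVRP Polytope

Let $t=0$ and $s\ge2$, let $k$ be admissible, and let $Z$ be arbitrary. We assume that any two customers fit into one vehicle, and put $\Delta:=\max_vd_v$.

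In a simple solution the equations $x(\delta(v))=2$ determine the values on the depot edges. We therefore use $\gamma(V_0)$ as coordinates and give depot edges the coefficient zero. Inequality (1) becomes

$$\bar ax:=x(\gamma(H))+\sum_{i=1}^sx(\gamma(T_i))\ \le\ |H|+\sum_{i=1}^s(|T_i|-1)-r'.$$

For fixed $k$ we also have the equation

$$x(\gamma(V_0))=|V_0|-k. \tag{6}$$

**Lemma 5.1.** *Let $S\subseteq V_0$ and $r(S)+2\le\kappa\le|S|-1$. If a linear function on $\gamma(S)$ is constant on the simple solutions that serve $S$ with $\kappa$ tours, then all its coefficients are equal.*

*Proof.* For distinct $u,v,v'\in S$, serve $S\setminus\{u,v,v'\}$ by $\kappa-2$ tours. Add either tours for $\{u,v\}$ and $\{v'\}$, or tours for $\{u,v'\}$ and $\{v\}$. So $uv$ and $uv'$ have the same coefficient. □

By (2), a fixed $k$ satisfies $r(V_0)+2\le k\le|V_0|-1$. Hence (6) describes the affine hull of $CVRP_k$. The polytope $CVRP_*$ contains the origin and all unit vectors, so it has full dimension.

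The coefficients of $\bar a$ are not all equal, so (1) defines a nonempty proper face. It is a facet if and only if every linear function that is constant on it has the form $\lambda\bar a+\sigma\mathbf 1$, where $\sigma=0$ if $k=*$.

**Theorem 5.2.** *Let $t=0$ and $s\ge2$, let $k$ be admissible, and let any two customers fit into one vehicle.*

1. *If (1) defines a facet of $CVRP_k$, then for all $i\ne j$ some optimal plan has a link from $T_i$ to $T_j$.*
2. *If for all $i\ne j$ there is such a link whose load has demand at most $C-2\Delta$, then (1) defines a facet of $CVRP_k$.*

*Proof.* 1. If there is no link from $T_i$ to $T_j$, the face satisfies $x_e=0$ for an edge $e\in(B_i:D_j)$. The function $x_e$ is not of the form $\lambda\bar a+\sigma\mathbf 1$, because $\bar a$ vanishes both on $e$ and on $(B_j:D_i)$.

2. Let $f$ be constant on the face. Detours are no longer available, so we use the spare capacity to move customers instead.

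We first remove the dependence on $O$. Fix $r'$ tours that realize an optimal packing. If $k=*$, two customers of $O$ can be served together or separately, so $f$ vanishes on $\gamma(O)$. If $k$ is fixed, Lemma 5.1 with $\kappa=k-r'$ shows that $f$ has equal coefficients on $\gamma(O)$. After subtracting a multiple of (6), we may assume that they are zero.

A *partial solution* is a simple solution for the customers of $U$ and at most one customer of $O$, in which every tour visits $U$. It satisfies (1). We call it *good* if it is tight and has at least $r'-2$ tours. By Lemmas 3.1 and 3.2 it then has at most $r'$ tours. By the completion property, $f$ has the same value on all good partial solutions.

Two moves preserve goodness.

- *Insertion.* Let $uv$ be an edge of a tour with enough spare capacity, and let $p$ be another customer with $a_{up}+a_{pv}=a_{uv}$. Remove $p$ from its place, if it has one, join its neighbors, and put it between $u$ and $v$. We insert at most one customer of $O$. By the triangle inequality $ax$ does not increase, so the result is tight. No tour disappears, since $ax$ would then decrease.
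- *Breaking.* Replace an edge $uv$ between customers with $\bar a_{uv}=0$ by two depot edges. If one of the two new tours misses $U$, omit it.

By Lemma 3.4, for $i\ne j$ there is a good partial solution $y^{ij}$ on $U$ that uses an edge $bv^*$ with $b\in B_i$ and $v^*\in D_j$. The tour of this edge has spare capacity at least $2\Delta$, and $D_i$ is visited consecutively.

*Step 1: edges with $\bar a_e=0$.* Let $e=pp'\notin\gamma(O)$ be such an edge between customers. For suitable $i\ne j$ and a suitable order of its ends, the classes of $p,p'$ form a subsequence of $(B_i,A,Z,D_j)$ or of $(B_i,B_j,D_j)$. In $y^{ij}$ we can therefore insert $p$ and then $p'$ between $b$ and $v^*$, skipping an insertion if $p=b$ or $p'=v^*$. Breaking $e$ now gives $f_e=0$.

*Step 2: edges in $\gamma(T_i)\setminus\gamma(D_i)$.* By Lemma 3.4 and restoring, some good partial solution serves $T_i$ by a tour of its own. This tour may use any order in which $D_i$ is consecutive.

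If $|T_i|\ge3$, take a Hamiltonian cycle on $T_i$ in which $D_i$ is consecutive. Deleting any of its edges outside $\gamma(D_i)$ gives such an order. So these edges have equal coefficients. If $B_i=\{b\}$, any two edges at $b$ lie on such a cycle. If $|B_i|\ge2$, this is true of any two edges at a node of $B_i$ of which at least one is in $\gamma(B_i)$. Hence $f$ has a common value $\mu_i$ on $\gamma(T_i)\setminus\gamma(D_i)$. For $|T_i|=2$ this is trivial.

*Step 3: edges in $\gamma(H)$ with an end in $D_i$.* Let $v\in H\setminus T_i$. Start from $y^{ij}$, where $v\in D_j$, or where $j\neq i$ is arbitrary if $v\in Z$. Unless $v=v^*$, insert $v$ into $bv^*$. We obtain a good partial solution $y^v$ that uses $bv$ on a tour with spare capacity at least $\Delta$. The set $D_i$ is still consecutive.

Suppose first that $|D_i|\ge2$, and fix distinct $u,u'\in D_i$. For $p\notin D_i$ put $\theta(p):=f_{pu}-f_{pu'}$. By Steps 1 and 2, $\theta$ vanishes outside $H$. Let $p$ be the node preceding $D_i$ in $y^v$. Reorder $D_i$ so that it begins with $u,u'$, and insert $u$ into $bv$. Do the same, starting again from $y^v$, with $u$ and $u'$ exchanged. This gives

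$$f_{uu'}+\theta(p)=\mu_i+f_{uv},\qquad f_{uu'}-\theta(p)=\mu_i+f_{u'v}.$$

Therefore $\theta(v)=2\theta(p)$. If $\theta$ were not identically zero, we could choose $v\in H\setminus T_i$ with the least nonzero value of $|\theta|$, and $p$ would have a smaller one. So $\theta=0$, and $f_{uv}=f_{u'v}=f_{uu'}-\mu_i$ for all $u,u',v$. Thus $f$ has a common value $\lambda_i$ on $(D_i:H\setminus T_i)$ and the value $\lambda_i+\mu_i$ on $\gamma(D_i)$.

Suppose now that $D_i=\{u\}$. We show that $f_{uv}=\mu_i$.

If $T_i$ is whole in the plan of $y^{ij}$, then $y^v$ visits $u$, $B_i$, $v$ in succession. Join $u$ directly to $v$ and serve $B_i$ by a new tour in the same order. This exchanges $bv$ and one edge of $(B_i:D_i)$ for $uv$. The result is good, so $f_{uv}=\mu_i$.

If $T_i$ is cut, break $bv$. Take the nodes of $T_i$ out of their tours and serve them by a new tour ending with $u$. This lowers $x(\delta(T_i))$ by two, raises $x(\delta(H))$ by at most two, and raises no other term of $ax$. Two tours have been created and at most two have disappeared, so the result is good. Now $v$ is next to the depot on a tour with spare capacity at least $\Delta$. Moving $u$ between the depot and $v$ exchanges one edge of $(B_i:D_i)$ for $uv$. Again the result is good, and $f_{uv}=\mu_i$. We put $\lambda_i:=\mu_i$.

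The edges of $(D_i:D_j)$ have coefficient both $\lambda_i$ and $\lambda_j$. So all $\lambda_i$ equal one number $\lambda$.

*Step 4: edges $zz'\in\gamma(Z)$.* Consider $y^{12}$. Putting $z$ between $b$ and $v^*$ adds $\lambda$ to the value of $f$. So removing $z$ from its old place subtracts $\lambda$, and likewise for $z'$.

If $z,z'$ are not adjacent in $y^{12}$, insert both. The removals subtract $2\lambda$ and the insertions add $f_{zz'}+\lambda$, so $f_{zz'}=\lambda$. If they occur in the order $p,z,z'$, then $f_{pz}+f_{zz'}-f_{pz'}=\lambda$. Exchanging $z$ and $z'$ in $y^{12}$ gives $f_{pz'}+f_{zz'}-f_{pz}=\lambda$. Again $f_{zz'}=\lambda$.

We have shown that

$$fx=\lambda\,x(\gamma(H))+\sum_{i=1}^s\mu_i\,x(\gamma(T_i)).$$

The realization of a proper plan has $x(\gamma(T_i))=|T_i|-n_i$. Comparing a proper plan in which $T_i$ is cut with the plan obtained by restoring $T_i$ gives $\mu_i=\lambda$, as in Theorem 3.6. Hence $f=\lambda\bar a$. □

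In particular, let $F_a$ have no edges and $d(Z)=0$. If the sets $X$ in Corollary 4.4 can be chosen with $w_j+d(X)\le C-2\Delta$, the comb defines a facet of $CVRP_k$ for every admissible $k$.

**Remark 5.3.** Some margin is needed in part 2. Take $C=6$, $Z=\emptyset$, three teeth with two unit demand customers each, and one further customer of demand $5$. By Theorem 4.3 the inequality defines a facet of $GVRP_*$. In a tight solution every tour that visits $H$ serves a whole tooth. Hence no tight simple solution joins the further customer to $H$, and the inequality does not define a facet of $CVRP_*$. We do not claim that $2\Delta$ is the least sufficient margin.
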